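# Sharp convergence conditions for quasi-Newton methods with adaptive matrix algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant quasi-Newton methods that update an approximation $\tilde B_k$ of the current matrix $B_k$ are known to converge under three conditions, on the trace, on the determinant and on an angle. We determine how far these conditions can be weakened. Assume Wolfe line searches, a function bounded below, Powell's bound on $\|y_k\|^2/y_k^Ts_k$, and a Broyden parameter $\phi\in[0,1)$. Then non-decreasing tolerances $\alpha_k,\beta_k,\gamma_k$ in the three conditions guarantee $\liminf\|g_k\|=0$ if and only if $\sum 1/((\phi k+\alpha_k\beta_k)\gamma_k)=\infty$. If the first two conditions are kept and the function is uniformly convex, the BFGS update needs the third only on a suitable set of steps of density zero, whereas for $\phi>0$ logarithmically many omissions can destroy convergence. Necessity refers to the whole class of methods, and is proved on convex quadratics in dimension six or seven.

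*MSC:* 65K10, 90C53

*Keywords:* Unconstrained minimization; Quasi-Newton methods; Matrix algebras; Broyden class; Global convergence

## 1. Introduction

A quasi-Newton method minimizes $f:\mathbb R^n\to\mathbb R$ by steps $x_{k+1}=x_k-\lambda_kB_k^{-1}g_k$, where $g_k=\nabla f(x_k)$ and $B_k$ is real symmetric positive definite (pd). The method is called Secant if $B_{k+1}s_k=y_k$, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

To lower the cost of the BFGS method, Di Fiore, Fanelli, Lepore and Zellini [7] applied the update to a matrix $\tilde B_k$ taken from an algebra of low complexity, instead of to $B_k$. Cipolla, Di Fiore, Tudisco and Zellini [3] proved convergence of the resulting Secant scheme under three conditions. Let $K_k$ and $\tilde K_k$ be the squared secants of the angles that $s_k$ makes with $B_ks_k$ and with $\tilde B_ks_k$. The conditions are

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\tag{1a}$$
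$$\det B_k\le\det\tilde B_k,\tag{1b}$$
$$K_k\le\tilde K_k.\tag{1c}$$

By [3, Theorem 3], if they hold at every step, $f$ is bounded below, the line search is of Wolfe type, and Powell's condition [14]

$$\|y_k\|^2/y_k^Ts_k\le M\quad\text{for all }k\tag{2}$$

is satisfied, then $\liminf\|g_k\|=0$.

In [4,5] it is shown that (1) can always be enforced by projecting $B_k$ on an algebra defined by a few Householder matrices. In [5, Theorem 1] the convergence theorem is extended, for convex $f$ and with the technique of [2], to the Broyden updates with parameter $\phi\in[0,1)$, where $\phi=0$ is BFGS. This is the closest earlier result, and it too requires (1) at every step. The value $\phi=1$ can fail even when $\tilde B_k=B_k$ [12]. For the classical BFGS method on smooth convex functions, the estimate $\min_{i\le k}\|g_i\|^2=O(1/k)$ is proved in [8].

In this paper we replace (1) by conditions that are necessary and sufficient. We first allow tolerances:

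$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k+\alpha_k-1,\qquad\det B_k\le\beta_k\det\tilde B_k,\qquad K_k\le\gamma_k\tilde K_k,\tag{3}$$

where $\alpha_k,\beta_k,\gamma_k\ge1$ are non-decreasing. Under the other assumptions of [3], and for every $\phi\in[0,1)$, we prove that

$$\sum_k\frac{\min_{i\le k}\|g_i\|^2}{(\phi k+\alpha_k\beta_k)\gamma_k}<\infty.\tag{4}$$

The theorems of [3] and [5] follow by taking $\alpha_k=\beta_k=\gamma_k=1$.

We then keep (1a) and (1b), but impose (1c) only when $k$ belongs to a set $\mathcal J$. Let $J(k)$ be the number of indices $i<k$ in $\mathcal J$, and let $F(k)=k-J(k)$ be the number of omissions. The exact conditions for convergence are the following.

| Relaxation | Assumption | Update | Convergence is guaranteed if and only if |
|---|---|---|---|
| tolerances (3) | (2) | $0\le\phi<1$ | $\sum 1/((\phi k+\alpha_k\beta_k)\gamma_k)=\infty$ |
| (1c) on $\mathcal J$ only | $f$ uniformly convex | $\phi=0$ | $\limsup J(k)\ln k/k=\infty$ |
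| (1c) on $\mathcal J$ only | $f$ uniformly convex | $0<\phi<1$ | $\liminf F(k)/\ln k=0$ |
| (1c) on $\mathcal J$ only | (2) | $\phi=0$ | $\sum 2^{-F(k)}\ln k=\infty$ |

Here "guaranteed" means for all dimensions, functions, step lengths and matrices $\tilde B_k$ that satisfy the hypotheses. A particular rule for choosing $\tilde B_k$ may need less. When the Hessian eigenvalues lie in a given interval $[m,M]$, the threshold in the second row is the logarithm of the Kantorovich constant $(m+M)^2/(4mM)$.

Under (1) all the updates with $\phi<1$ obey the same theorem, but the exact conditions separate BFGS from the others. As an application, we show that on uniformly convex functions the spectrum correction in the hybrid algorithm of [3] can be replaced by one Householder reflection, with R-linear convergence.

## 2. Notation and preliminaries

Norms are Euclidean, and $\sec^2(u,v)=\|u\|^2\|v\|^2/(u^Tv)^2$. The diagonal matrix with diagonal $z$ is $d(z)$. If $C$ is positive semidefinite, $\det'C$ is the product of its nonzero eigenvalues. For a pd matrix $B$ with eigenvalues $\nu_1\le\dots\le\nu_n$ we put

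$$\Gamma(B)=\frac{(\nu_1+\nu_n)^2}{4\nu_1\nu_n},\qquad\psi(B)=\operatorname{tr}B-\ln\det B-n=\sum_i\psi(\nu_i),$$

where $\psi(t)=t-1-\ln t\ge0$ for $t>0$. The function $\psi$ is the potential of Byrd and Nocedal [1].

**Lemma 1.** *If $B$ is pd and $s\ne0$, then $\sec^2(s,Bs)\le\Gamma(B)\le e^{\psi(B)}$.*

**Proof.** The first inequality is that of Kantorovich. The second is trivial for $n=1$. For $n\ge2$,
$$\psi(B)\ge\nu_1+\nu_n-2-\ln(\nu_1\nu_n)\ge2\ln\frac{\nu_1+\nu_n}2-\ln(\nu_1\nu_n).\qquad\square$$

**Lemma 2** (Carleman's inequality [9]). *If all $\delta_k>0$, then $\sum_{N\ge1}(\delta_0\cdots\delta_{N-1})^{1/N}\le e\sum_{k\ge0}\delta_k$.*

**Lemma 3.** *Let $C$ be positive semidefinite with kernel spanned by the unit vector $s$. Then $\det(C+ww^T)=(w^Ts)^2\det'C$.*

**Proof.** We have $\det C=0$, and the adjugate of $C$ is $(\det'C)ss^T$. $\square$

**Lemma 4** ([3, Theorem 1]). *Let $z$ have positive entries, let $s^Tg<0$, and suppose $\sec^2(s,g)\le\Gamma(d(z))$. Then one can compute in $O(n)$ operations a product $U$ of at most two Householder matrices such that $Ud(z)U^Ts$ is a negative multiple of $g$.*

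We call $f$ *uniformly convex* if $f\in C^2(\mathbb R^n)$ and $mI\preceq\nabla^2f\preceq MI$ for some $0<m\le M$. In that case $x_*$ is the minimizer, $f_*=f(x_*)$, and
$$\Gamma=\frac{(m+M)^2}{4mM}.$$

## 3. The Secant scheme

Throughout, $f$ is continuously differentiable and bounded below. We fix $\phi\in[0,1)$ and constants $0<c_1\le\frac12$, $c_1<c_2<1$. The update is

$$\Phi(\tilde B,s,y)=\tilde B-\frac{\tilde Bss^T\tilde B}{s^T\tilde Bs}+\frac{yy^T}{y^Ts}+\phi\,vv^T,\qquad v=(s^T\tilde Bs)^{1/2}\Big(\frac y{y^Ts}-\frac{\tilde Bs}{s^T\tilde Bs}\Big),\tag{5}$$

and the Wolfe conditions (called Armijo–Goldstein in [3]) are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.\tag{6}$$

**Algorithm 3.1** (Secant Broyden-type scheme [3,5]). Given $x_0$ and a pd matrix $B_0$, repeat for $k=0,1,\dots$ while $g_k\ne0$:

1. Set $d_k=-B_k^{-1}g_k$ and choose a pd matrix $\tilde B_k$.
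2. Set $x_{k+1}=x_k+\lambda_kd_k$, with $\lambda_k>0$ satisfying (6).
3. Set $B_{k+1}=\Phi(\tilde B_k,s_k,y_k)$.

By (6) we have $y_k^Ts_k>0$, so every $B_k$ is pd. A *run* is an infinite sequence produced by the algorithm. Note that $K_k=\sec^2(s_k,g_k)$. We study two problems.

**Problem 1** (Tolerances). For which non-decreasing sequences $\alpha_k,\beta_k,\gamma_k\ge1$ do (2) and (3) imply $\liminf\|g_k\|=0$?

**Problem 2** (Omissions). Call a run a *$\mathcal J$-run* if (1a) and (1b) hold for all $k$ and (1c) holds for $k\in\mathcal J$. For which sets $\mathcal J$ does every $\mathcal J$-run satisfy $\liminf\|g_k\|=0$?

We shall use the quantities

$$h_k=\frac{y_k^Ts_k}{\|s_k\|^2},\qquad\mu_k=\frac{\|y_k\|^2}{y_k^Ts_k},\qquad t_k=\frac{\|\tilde B_ks_k\|^2}{s_k^T\tilde B_ks_k},\qquad X_k=h_k\tilde K_k=t_k\frac{y_k^Ts_k}{s_k^T\tilde B_ks_k},$$

$$\delta_k=\frac{f(x_k)-f(x_{k+1})}{c_1(1-c_2)},\qquad a=\frac{1-\phi}2,\qquad b=\frac{\phi(1+\phi)}{1-\phi}.$$

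Since $f$ is bounded below, $\sum\delta_k<\infty$. The next lemma collects standard one-step estimates (compare [1,2,5,14]).

**Lemma 5.** *Every run satisfies*

$$h_kK_k\ge\|g_k\|^2/\delta_k,\tag{7}$$
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}\tilde B_k+\mu_k-at_k+b\mu_kt_k/X_k,\tag{8}$$
$$\det B_{k+1}\ge(X_k/t_k)\det\tilde B_k.\tag{9}$$

*If $\phi=0$ and (1a), (1b) hold, then for every $\nu>0$*

$$\psi(B_{k+1}/\nu)\le\psi(B_k/\nu)+\frac{\mu_k}\nu-1-\ln\frac{X_k}\nu-\psi(t_k/\nu).\tag{10}$$

**Proof.** By (6),
$$h_kK_k=\frac{y_k^Ts_k\,\|g_k\|^2}{(g_k^Ts_k)^2}\ge\frac{(1-c_2)\|g_k\|^2}{-g_k^Ts_k}\ge\frac{\|g_k\|^2}{\delta_k}.$$

For $\phi=0$ the update adds $\mu_k-t_k$ to the trace and multiplies the determinant by $y_k^Ts_k/s_k^T\tilde B_ks_k=X_k/t_k$. This gives (10). The term $\phi vv^T$ cannot decrease the determinant, which gives (9).

Finally, $\|v\|\le p+q$ with $p^2=t_k$ and $q^2=\mu_kt_k/X_k$. From $2\phi pq\le\frac{1-\phi}2p^2+\frac{2\phi^2}{1-\phi}q^2$ we obtain $\phi\|v\|^2\le(1-a)p^2+bq^2$, and (8) follows. $\square$

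## 4. Convergence analysis

Powell's argument [14], used in [3], rests on a linear bound for the trace. When $\phi>0$ and (1c) is relaxed, that bound is lost, because a step with small $X_k$ can multiply the trace. We recover it at selected indices by means of a recursion familiar from queueing theory [11].

**Lemma 6.** *Consider a run satisfying (2) and the first two inequalities in (3), with $\alpha_k,\beta_k\ge1$ non-decreasing. Given numbers $\xi_k\ge1/X_k$, define*

$$Q_0=0,\qquad Q_{k+1}=\max\Big\{0,\;Q_k+bM\xi_k-\frac1{2(k+1)}\Big\}.\tag{11}$$

*There is a constant $C$ such that, whenever $N\ge1$ and $Q_N=0$,*

$$bM\sum_{i=k}^{N-1}\xi_i\le\frac12\Big(1+\ln\frac N{k+1}\Big)\qquad(0\le k<N),\tag{12}$$

$$\det B_0\prod_{k<N}X_k\le\beta_{N-1}^N\,(C\alpha_{N-1})^{n+N}.\tag{13}$$

**Proof.** By induction, $Q_N\ge\sum_{i=k}^{N-1}\big(bM\xi_i-\frac1{2(i+1)}\big)$ for every $k<N$. This gives (12).

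Put $S_k=\operatorname{tr}B_k+a\sum_{i<k}t_i$. Since $t_k\le\operatorname{tr}\tilde B_k\le S_k+\alpha_k$, inequality (8) yields
$$S_{k+1}\le e^{bM\xi_k}(S_k+\alpha_k+M).$$
Iterating and using (12), we find
$$S_N\le(S_0+1+M)\,\alpha_{N-1}\sum_{k<N}\Big(\frac{eN}{k+1}\Big)^{1/2}\le aCN\alpha_{N-1},$$
where $C=2\sqrt e\,(S_0+1+M)/a$.

The $n$ eigenvalues of $B_N$ and the numbers $t_0,\dots,t_{N-1}$ have sum at most $S_N/a$. By the arithmetic–geometric mean inequality, their product is at most $(C\alpha_{N-1})^{n+N}$. By (9) and (3), the same product is at least $\det B_0\prod_{k<N}(X_k/\beta_k)$. $\square$

**Theorem 1.** *Let $\phi\in[0,1)$, and let $\alpha_k,\beta_k,\gamma_k\ge1$ be non-decreasing. Every run satisfying (2) and (3) satisfies (4). In particular, $\liminf\|g_k\|=0$ provided that*

$$\sum_k\frac1{(\phi k+\alpha_k\beta_k)\gamma_k}=\infty.\tag{14}$$

**Proof.** The sequence $\omega_k=\gamma_k/\min_{i\le k}\|g_i\|^2$ is non-decreasing. By (3) and (7), $X_k\ge h_kK_k/\gamma_k\ge1/(\omega_k\delta_k)$. We apply Lemma 6 with $\xi_k=\omega_k\delta_k$ and split the indices into two groups.

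*Indices with $Q_{k+1}=0$.* Put $N=k+1$. Taking $N$-th roots in (13) gives
$$\frac1{\alpha_k\beta_k\omega_k}\le C\Big(\frac{(C\alpha_k)^n}{\det B_0}\Big)^{1/N}(\delta_0\cdots\delta_k)^{1/N}.$$
If $\alpha_k\le N^2$, the middle factor is bounded independently of $k$. If $\alpha_k>N^2$, the left side is at most $\|g_0\|^2/N^2$. Hence Lemma 2 gives
$$\sum_{k:\,Q_{k+1}=0}\frac1{\alpha_k\beta_k\omega_k}<\infty.$$
If $\phi=0$, then $b=0$, all the $Q_k$ vanish, and the proof is complete.

*Indices with $Q_{k+1}>0$.* The number $bM\omega_k\delta_k+Q_k-Q_{k+1}$ equals $1/(2(k+1))$ at these indices and is nonnegative at the others. Since $Q_0=0$ and $\omega_k$ is non-decreasing,
$$\sum_{k<N}\frac{Q_k-Q_{k+1}}{\omega_k}=\sum_{k=1}^{N-1}Q_k\Big(\frac1{\omega_k}-\frac1{\omega_{k-1}}\Big)-\frac{Q_N}{\omega_{N-1}}\le0.$$
Therefore
$$\sum_{k:\,Q_{k+1}>0}\frac1{(k+1)\omega_k}\le2bM\sum_k\delta_k<\infty.$$

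As $\phi k+\alpha_k\beta_k\ge\max\{\alpha_k\beta_k,\phi(k+1)\}$, the two estimates give (4). $\square$

**Remark 1.** Under the unchanged hypotheses of [3, Theorem 3], inequality (4) gives $\min_{i\le k}\|g_i\|^2=o(1/k)$. The proof also allows the Broyden parameter to vary in $[0,\phi]$ from step to step, since (8) and (9) remain true.

We turn to Problem 2.

**Theorem 2.** *Let $f$ be uniformly convex, and consider a $\mathcal J$-run.*

1. *Let $\phi=0$. Put $c=2c_1(1-c_2)m/M$ and $\psi_0=\psi(2B_0/(m+M))$. Whenever $J(k)\ge1$,*
$$f(x_k)-f_*\le(f(x_0)-f_*)\exp\Big(-cJ(k)\big(e^{\psi_0}\Gamma^k\big)^{-1/J(k)}\Big).\tag{15}$$
*In particular, $x_k\to x_*$ if $\limsup J(k)\ln k/k>\ln\Gamma$.*
2. *Let $0<\phi<1$. Then $x_k\to x_*$ if $\liminf F(k)/\ln k=0$.*

**Proof.** We have $y_k=Gs_k$, where $G$ is the mean Hessian along the step. Since $(G-mI)(MI-G)\succeq0$,
$$m\le h_k\le M,\qquad\mu_k\le m+M-\frac{mM}{h_k}\le M.$$
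Also $\|g_k\|^2\ge2m(f(x_k)-f_*)$, so (7) gives

$$f(x_{k+1})-f_*\le(1-c/K_k)(f(x_k)-f_*).\tag{16}$$

*Part 1.* Take $\nu=(m+M)/2$ and $r=mM/(\nu h_k)$. Then
$$\frac{\mu_k}\nu-1-\ln\frac{h_k}\nu\le1-r+\ln r+\ln\Gamma\le\ln\Gamma.$$
Summing (10), we obtain

$$\sum_{i<k}\big(\ln\tilde K_i+\psi(t_i/\nu)\big)\le\psi_0+k\ln\Gamma.\tag{17}$$

Every term on the left is nonnegative, and $K_i\le\tilde K_i$ on $\mathcal J$. Thus the product of the $K_i$ with $i\in\mathcal J$, $i<k$, is at most $e^{\psi_0}\Gamma^k$. By the arithmetic–geometric mean inequality,
$$\sum_{i<k}\frac1{K_i}\ge J(k)\big(e^{\psi_0}\Gamma^k\big)^{-1/J(k)}.$$
Together with (16), this proves (15).

Suppose that $J(k)\ge\theta k/\ln k$ along a subsequence, with $\theta>\ln\Gamma$. Along it, $J(k)\Gamma^{-k/J(k)}\ge\theta k^{1-(\ln\Gamma)/\theta}/\ln k\to\infty$. Since $f(x_k)$ decreases, it tends to $f_*$, and so $x_k\to x_*$.

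*Part 2.* If $x_k\not\to x_*$, then $f(x_k)-f_*$ is bounded away from zero, so $\|g_k\|^2\ge\eta>0$ for all $k$. Apply Lemma 6 with $\alpha_k=\beta_k=1$, with $\xi_k=\delta_k/\eta$ for $k\in\mathcal J$, and with $\xi_k=1/m$ for $k\notin\mathcal J$.

If $Q_N$ were positive for all large $N$, we would have $Q_N\le bMF(N)/m-\frac12\ln N+O(1)$. By hypothesis the right side is negative for arbitrarily large $N$. Hence $Q_N=0$ for infinitely many $N$.

Along these $N$, (12) gives $F(N)=O(\ln N)$, and (13) shows that $(X_0\cdots X_{N-1})^{1/N}$ is bounded. But $X_k\ge m$ for all $k$, and $X_k\ge\eta/\delta_k\to\infty$ on $\mathcal J$. As $F(N)=o(N)$, the same geometric mean tends to infinity, a contradiction. $\square$

Without uniform convexity, fewer omissions are allowed.

**Theorem 3.** *Let $\phi=0$ and $\sum_{k\ge1}2^{-F(k)}\ln k=\infty$. Then every $\mathcal J$-run satisfying (2) has $\liminf\|g_k\|=0$.*

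**Proof.** Suppose that $\|g_k\|^2\ge\eta>0$ for all $k$. Put $W_k=\psi(B_k/M)$ and $\ell_k=\ln(\eta/(M\delta_k))$, so that $\ell_k\to\infty$. By (10),
$$W_{k+1}\le W_k-\ln(X_k/M).$$
For $k\in\mathcal J$, (7) gives $\ln(X_k/M)\ge\ell_k$. For $k\notin\mathcal J$, (7) and Lemma 1 give
$$\ln(X_k/M)\ge\ln(h_k/M)\ge\ell_k-\ln K_k\ge\ell_k-W_k.$$
So an omission at most doubles the potential, and in both cases
$$2^{-F(k+1)}W_{k+1}\le2^{-F(k)}W_k-2^{-F(k+1)}\ell_k.$$

It follows that $\sum2^{-F(k+1)}\ell_k$ converges. In particular the non-increasing sequence $2^{-F(k)}$ is summable, and hence is $O(1/k)$.

Consider now the term $2^{-F(k+1)}\ln(k+1)$. If $\ell_k\ge\frac12\ln(k+1)$, it is at most $2\cdot2^{-F(k+1)}\ell_k$. Otherwise $\delta_k>\eta/(M\sqrt{k+1})$, and the term is $O(\ln(k+1)/(k+1))=O(\delta_k)$. Thus $\sum2^{-F(k)}\ln k<\infty$, contrary to the hypothesis. $\square$

## 5. Construction of non-convergent runs

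**Theorem 4.** *In each of the following cases there are a convex quadratic $f\ge0$ and a run, with exact line searches and satisfying (2), for which $\inf\|g_k\|>0$.*

1. *The sequences $\alpha_k,\beta_k,\gamma_k\ge1$ are non-decreasing, $\phi\in[0,1)$, and the series (14) converges. The run satisfies (3).*
2. *$\phi=0$, the numbers $0<m<M$ are given, and $\limsup J(k)\ln k/k<\ln\Gamma$. The run is a $\mathcal J$-run, and $\nabla^2f$ has eigenvalues $m$ and $M$.*
3. *$0<\phi<1$ and $\liminf F(k)/\ln k>0$. The run is a $\mathcal J$-run.*
4. *$\phi=0$ and $\sum2^{-F(k)}\ln k<\infty$. The run is a $\mathcal J$-run.*

*In cases 1–3, $n=6$ and $f$ is uniformly convex. In case 4, $n=7$.*

As in other counterexamples for quasi-Newton methods, such as [6], we prescribe the iterates first. Here the function is quadratic and the unknowns are the matrices $\tilde B_k$. An auxiliary step $k=-1$ serves to define $B_0$.

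Let $0<m\le M$ with $m+M=2$, so that $\Gamma=1/(mM)$. In case 2 this is no restriction, because multiplying $f$ and all the matrices by a positive constant preserves $\mathcal J$-runs. Set
$$f(x)=\tfrac12x^TAx,\qquad A=\begin{pmatrix}mI_3&0\\0&MI_3\end{pmatrix},\qquad P=\begin{pmatrix}\sqrt{M/2}\,I_3\\ \sqrt{m/2}\,I_3\end{pmatrix}.$$
Then $P^TP=I$ and $P^TAP=P^TA^2P=I/\Gamma$. For $n=7$ we add a variable on which $f$ does not depend.

**Lemma 7.** *Let $K_k\ge2\Gamma$, $k\ge-1$, satisfy $\sum1/K_k<\infty$. There are points $x_k$, $k\ge-1$, with $\inf\|g_k\|>0$, $\sec^2(s_k,g_k)=K_k$, and*

$$y_k^Ts_k>0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0,\qquad\mu_k=1,\tag{18}$$
$$h_k=1/\Gamma,\qquad s_k^Ts_{k+1}=0,\qquad g_{k+1}^Ty_k=0.\tag{19}$$

**Proof.** Start from a nonzero $p_{-1}\in\mathbb R^3$. Given $p_k$, choose a unit vector $u_k$ with $u_k^Tp_k=-\|p_k\|\sqrt{\Gamma/K_k}$, and set $p_{k+1}=p_k-(u_k^Tp_k)u_k$. For $k\ge0$ the vector $p_k$ lies in the plane $u_{k-1}^\perp$, and we choose $u_k$ in that plane.

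We have $\|p_{k+1}\|^2=(1-\Gamma/K_k)\|p_k\|^2$, so $\inf\|p_k\|>0$. Put $x_k=Pp_k$. All the assertions follow from the three identities for $P$. $\square$

Now take any points satisfying (18), and also (19) if $\phi>0$. Let $\sigma_k>0$ be the squared sine of the angle between $s_k$ and $s_{k+1}$. Prescribe numbers $t_k>0$ and $\tilde K_k\ge1$. Choose a unit vector $w_k$ with $w_k^Ts_k>0$ and $\sec^2(w_k,s_k)=\tilde K_k$. If $\phi>0$, require also $w_k\perp s_{k+1}$, which is possible by (19). Put
$$v_k=\sqrt{t_k}\,\Big(\frac{w_k^Ts_k}{y_k^Ts_k}\,y_k-w_k\Big).$$
Starting from $L_{-1}\ge1$ and $D_0>0$, define for $k\ge0$

$$R_k=L_{k-1}+\phi\|v_{k-1}\|^2,\qquad L_k=R_k+\alpha_k-t_k,\qquad D_{k+1}=D_k\,\frac{h_k\tilde K_k}{\beta_kt_k}\Big(1+\frac{\phi\|v_k\|^2}{L_k}\Big).\tag{20}$$

In the run constructed below, $R_k$ is the trace of $B_k$ up to an additive constant, and $D_k$ is its determinant.

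**Lemma 8.** *Suppose that, for all $k\ge0$,*

$$L_k\ge1,\qquad4D_kK_k\sigma_{k-1}\le h_{k-1}.\tag{21}$$

*Then $(x_k)_{k\ge0}$ is a run with exact line searches and with the prescribed values $\tilde K_k$. It satisfies (2), and the first two conditions in (3) hold with equality.*

**Proof.** For $k\ge-1$, let $E_k$ be positive semidefinite with kernel $\operatorname{span}\{s_k,s_{k+1}\}$ and nonzero eigenvalues
$$L_k,\ \varepsilon_k,\ 1-\varepsilon_k,\ 1,\dots,1,$$
where $\varepsilon_k\in(0,\frac12]$ is fixed below. If $\phi>0$, then $v_k$ is orthogonal to $s_k$ and $s_{k+1}$, and we arrange that $E_kv_k=L_kv_k$. Set
$$C_k=\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}+E_k,\qquad\tilde B_k=C_k+t_kw_kw_k^T.$$

By (18), $g_{k+1}^Ts_k=0$ and $g_{k+1}^Ts_{k+1}=-y_{k+1}^Ts_{k+1}<0$. Hence the kernel of $C_k$ is spanned by $s_k$. It follows that $\tilde B_k$ is pd and that $\tilde B_ks_k$ is a positive multiple of $w_k$. Formula (5) gives
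$$B_{k+1}:=\Phi(\tilde B_k,s_k,y_k)=C_k+\frac{y_ky_k^T}{y_k^Ts_k}+\phi v_kv_k^T.$$

Thus $B_{k+1}s_{k+1}$ is a negative multiple of $g_{k+1}$, that is, $s_{k+1}$ is a positive multiple of $d_{k+1}$. The steps are exact by (18). They satisfy (6) because $f$ is quadratic and $c_1\le\frac12$. Condition (2) holds because $\mu_k=1$.

For the traces,
$$\operatorname{tr}\tilde B_k-\operatorname{tr}B_k=t_k+L_k-(1+R_k)=\alpha_k-1.$$

Lemma 3, applied in $s_k^\perp$, gives $\det'C_k=\det'E_k/(K_{k+1}\sigma_k)$. The same identity holds after $\phi v_kv_k^T$ is added to both $C_k$ and $E_k$. A second application of Lemma 3 gives
$$\det\tilde B_k=\frac{t_kL_k}{\tilde K_k}\cdot\frac{\varepsilon_k(1-\varepsilon_k)}{K_{k+1}\sigma_k},\qquad\det B_{k+1}=h_k\big(L_k+\phi\|v_k\|^2\big)\frac{\varepsilon_k(1-\varepsilon_k)}{K_{k+1}\sigma_k}.$$
By (21), we can choose $\varepsilon_k$ so that $\det B_{k+1}=D_{k+1}$. Then (20) yields $\det\tilde B_k=D_k/\beta_k$ for $k\ge0$. $\square$

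**Proof of Theorem 4.** Take $K_{-1}=2\Gamma$ and $t_{-1}=\tilde K_{-1}=1$. Unless stated otherwise, $L_{-1}=1$. In cases 2–4, $\alpha_k=\beta_k=1$.

In cases 1–3 we use the points of Lemma 7, with $K_k$ of at most polynomial growth. Then $\sigma_k=1$ and $h_k=1/\Gamma$, and the ratio $D_k/D_0$ does not depend on $D_0$. So (21) holds for small $D_0$, provided that $L_k\ge1$ and $D_k/D_0$ decays geometrically.

For these points $\sec^2(s_k,y_k)=\Gamma$. Hence $\|v_k\|^2\le4\Gamma t_k$, and

$$\|v_k\|^2=(\Gamma-1)t_k\quad\text{if }\tilde K_k=1,\qquad\qquad\frac{D_{k+1}}{D_k}\le\frac{5\tilde K_k}{\beta_kt_k}\quad\text{if }L_k\ge t_k.\tag{22}$$

*Case 1 with $\phi=0$.* Take any $\Gamma>1$, and put
$$t_k=\alpha_k,\qquad K_k=\max\{2\Gamma,\min\{\alpha_k\beta_k\gamma_k,k^2\}\},\qquad\tilde K_k=\max\{1,K_k/\gamma_k\}.$$
Then $L_k=1$, $\sum1/K_k<\infty$ and $K_k\le\gamma_k\tilde K_k$. Since $\alpha_k\beta_k\gamma_k\to\infty$, for large $k$ we have $\tilde K_k\le\alpha_k\beta_k$, and so $D_{k+1}\le D_k/\Gamma$.

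*Case 1 with $\phi>0$.* Choose $\Gamma$ with $\phi(\Gamma-1)\ge16$. On the block $2^j\le k<2^{j+1}$, replace $\alpha_k,\beta_k,\gamma_k$ by their values $\alpha^{(j)},\beta^{(j)},\gamma^{(j)}$ at $k=2^j$. This only strengthens (3). Put $\Lambda_j=\max\{2^j,\alpha^{(j)}\beta^{(j)}\}$. By Cauchy condensation,

$$\sum_j\frac{2^j}{\Lambda_j\gamma^{(j)}}<\infty.\tag{23}$$

Call block $j$ *poor* if $\alpha^{(j)}\beta^{(j)}<2^j$. By (23), the sum of $1/\gamma^{(j)}$ over the poor blocks is finite. Fix $j_0$ such that $\gamma^{(j)}\ge2\Gamma$ in every poor block with $j\ge j_0$.

Let $L_{-1}=4^{j_0}$. For $0\le k<2^{j_0}$ take $t_k=1$ and $K_k=\tilde K_k=2\Gamma$, so that $L_k\ge4^{j_0}$. In the blocks $j\ge j_0$ proceed as follows.

- At the first step of a poor block, put
$$t_k=R_k/2,\qquad K_k=\max\{2\Gamma,\min\{\gamma^{(j)},k^2\}\},\qquad\tilde K_k=1.$$
- At every other step, put
$$t_k=\frac{\Lambda_j}{2\beta^{(j)}},\qquad K_k=\max\Big\{2\Gamma,\min\Big\{\frac{\Lambda_j\gamma^{(j)}}{20},k^2\Big\}\Big\},\qquad\tilde K_k=\max\{1,K_k/\gamma^{(j)}\}.$$

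Then $K_k\le\gamma_k\tilde K_k$ for all $k$, and $\sum1/K_k<\infty$ by (23).

We claim that $R:=R_{2^j}\ge4^j/(8\beta^{(j)})$ for $j\ge j_0$, and that $L_k\ge\max\{1,t_k\}$ throughout block $j$. The bound on $R$ holds for $j=j_0$. Assume that it holds for $j$, and that all the earlier $L_k$ are at least 1.

If block $j$ is not poor, then $t_k=\alpha^{(j)}/2$ and $L_k=R_k+t_k\ge\max\{1,t_k\}$. Moreover,
$$R_{2^{j+1}}\ge2^j\alpha^{(j)}/2\ge4^{j+1}/(8\beta^{(j)}).$$

If block $j$ is poor, its first step has $L_k=t_k+\alpha^{(j)}$ and, by (22), $R_{k+1}\ge8R$. The remaining $t_k$ of the block have sum at most $4^j/(2\beta^{(j)})\le4R$. At those steps, therefore, $L_k\ge4R+1\ge\max\{1,t_k\}$, and $R_{2^{j+1}}\ge4R$.

Since $\beta^{(j+1)}\ge\beta^{(j)}$, the claim follows by induction.

By (22), the ratio $D_{k+1}/D_k$ is at most $80/4^j$ at the first step of a poor block. At the other steps it is at most $10\max\{2\Gamma,\Lambda_j/20\}/\Lambda_j$. Both bounds are at most $\frac12$ for large $j$.

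*Case 2.* Choose $p>1$ with $p\limsup J(k)\ln k/k<\ln\Gamma$. Put $t_k=1$ and $K_k=2\Gamma+k^p$. Let $\tilde K_k=K_k$ on $\mathcal J$ and $\tilde K_k=1$ elsewhere. Then $L_k=1$ and
$$\ln(D_k/D_0)\le J(k)\ln K_k-k\ln\Gamma.$$
For large $k$ the right side is at most a fixed negative multiple of $k$.

*Case 3.* There is $\theta>0$ with $F(k)\ge\theta\ln k$ for large $k$. Choose $\Gamma$ so that $\rho=\phi(\Gamma-1)/2$ satisfies $\theta\ln\rho\ge5$. Put $K_k=2\Gamma+k^2$ and
$$(t_k,\tilde K_k)=\begin{cases}\big(R_k/(k+2)^2,\;K_k\big),&k\in\mathcal J,\\ \big(R_k/2,\;1\big),&k\notin\mathcal J.\end{cases}$$
Then $L_k\ge\max\{1,t_k\}$. For $k\in\mathcal J$ we have $R_{k+1}\ge(1-(k+2)^{-2})R_k$. For $k\notin\mathcal J$ we have $R_{k+1}\ge\rho R_k$, by (22).

Since $\prod_{k\ge0}(1-(k+2)^{-2})=\frac12$, we get $R_k\ge\rho^{F(k)}/2\ge k^5/2$ for large $k$. Hence $D_{k+1}/D_k\le5K_k(k+2)^2/R_k\to0$.

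*Case 4.* Let $n=7$, $m=M=1$, $t_k=1$ and $\kappa_k=(k+2)^2$ for $k\ge0$. Define
$$D_{k+1}=\kappa_kD_k\quad(k\in\mathcal J),\qquad D_{k+1}=8\kappa_kD_k^2\quad(k\notin\mathcal J).$$
In both cases
$$2^{-F(k+1)}\ln D_{k+1}\le2^{-F(k)}\ln D_k+2^{-F(k+1)}\ln(8\kappa_k).$$
By the hypothesis on $F$, it follows that $2^{-F(k)}\ln(8\kappa_{k+1}D_k)\le\ln D_0+C$, with $C$ independent of $k$ and $D_0$. For small $D_0$, therefore,

$$8\kappa_{k+1}D_k\le1\quad\text{for all }k\ge0.\tag{24}$$

Take the points given by Lemma 7 for the sequence $\kappa_k$. Add to each $s_k$ a nonnegative multiple of the seventh coordinate vector. This changes neither the gradients nor (18), and it can give $h_k$ any value in $(0,1]$. Afterwards
$$K_k=\kappa_k/h_k,\qquad\sigma_k=1-(1-h_k)(1-h_{k+1})\le h_k+h_{k+1}.$$

Let $h_{-1}=1$. For $k\in\mathcal J$ take $h_k=1$ and $\tilde K_k=K_k$. For $k\notin\mathcal J$ take $h_k=8\kappa_kD_k\le1$ and $\tilde K_k=1$, so that $D_{k+1}=h_kD_k$.

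With these choices $L_k=1$ and the $D_k$ obey (20). By (24), $8\kappa_kD_k\le\min\{h_{k-1},h_k\}$. Hence $4\kappa_kD_k(1/h_{k-1}+1/h_k)\le1$, which implies (21). $\square$

**Corollary 1.** *The four conditions in the table of Section 1 are necessary and sufficient.*

**Proof.** Sufficiency follows from Theorems 1–3, and necessity from Theorem 4. For the second row, if the upper limit is finite, choose $M/m$ so large that $\ln\Gamma$ exceeds it. $\square$

**Remark 2.** Some examples show the size of these thresholds.

- With $\alpha_k=\beta_k=1$, the BFGS update tolerates $\gamma_k\sim k\ln k$ but not $k\ln^2k$. For $\phi>0$, $\gamma_k\sim\ln k$ is tolerated and $\ln^2k$ is not.
- On uniformly convex functions, the BFGS update needs (1c) at only $J(k)\sim k/\sqrt{\ln k}$ of the first $k$ steps.
- Under (2) alone, the BFGS update may omit (1c) at the steps $2^j$, but not at the steps $\lfloor\rho^j\rfloor$ with $1<\rho<2$.

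Two cases are not decided here: equality with $\ln\Gamma$ in Theorem 2 for fixed $m$ and $M$, and Problem 2 for $\phi>0$ under (2) alone.

## 6. The hybrid algorithm without spectrum correction

In this section $\phi=0$. The hybrid methods of [3] take

$$\tilde B_k=U_kd(z_k)U_k^T,\qquad[z_k]_i=(V_k^TB_kV_k)_{ii},\tag{25}$$

with $U_k$ and $V_k$ orthogonal. They satisfy (1a) with equality, and (1b) by Hadamard's inequality. We first show that this structure alone does not give convergence.

**Proposition 1.** *For every $\Gamma>1$, the quadratic of Section 5 with $n=6$ has a run in which every $\tilde B_k$ has the form (25) and $\inf\|g_k\|>0$.*

**Proof.** Use the points of Lemma 7 with $K_k=2\Gamma+k^2$. Let $\tau_{k+1}=\frac12(1+1/\Gamma)\tau_k$, with $\tau_{-1}>0$ so small that $4\tau_kK_{k+1}\le1$ for all $k\ge-1$.

By (18) and (19), $s_{k+1}$ and $g_{k+1}$ are orthogonal to the plane $\Pi_k=\operatorname{span}\{s_k,y_k\}$. Define a symmetric matrix $C_k$ that leaves $\Pi_k$ invariant, as follows. On $\Pi_k$ it has eigenvalues $0$ and $\tau_k$, with $C_ks_k=0$. On $\Pi_k^\perp$ it has eigenvalues $\tau_k,1,1,1$ and maps $s_{k+1}$ to a negative multiple of $g_{k+1}$; this is possible by Lemma 4. Set
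$$B_{k+1}=C_k+\frac{y_ky_k^T}{y_k^Ts_k}\quad(k\ge-1),\qquad\tilde B_k=C_k+(1+2\tau_{k-1}-2\tau_k)\frac{s_ks_k^T}{\|s_k\|^2}\quad(k\ge0).$$
As in Lemma 8, these matrices define a run.

On $\Pi_k$, the matrix $B_{k+1}$ has determinant $\tau_k/\Gamma$ and largest eigenvalue $\nu''\ge1$. So its other eigenvalue is $\nu'\le\tau_k/\Gamma$. In increasing order, the spectra of $B_{k+1}$ and $\tilde B_{k+1}$ are
$$(\nu',\tau_k,1,1,1,\nu'')\qquad\text{and}\qquad(\tau_{k+1},\tau_{k+1},1,1,1,1+2\tau_k-2\tau_{k+1}).$$
Both have sum $4+2\tau_k$. Moreover $\nu'\le\tau_{k+1}$ and $\nu'+\tau_k\le2\tau_{k+1}$. Hence the first vector majorizes the second. By Horn's theorem [10], a vector majorized by the spectrum of a real symmetric matrix is the diagonal of an orthogonally similar matrix. This gives (25). $\square$

Algorithm 7.1 of [3] starts each step from $V_k=U_{k-1}$. If $K_k\le\Gamma(d(z_k))$, it obtains (1c) from Lemma 4. Otherwise it first corrects the spectrum $z_k$, and the cost of this correction is left out of its $O(n)$ count. The following rule avoids the correction.

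**Algorithm 6.1.** Run Algorithm 3.1 with $\phi=0$, $B_0$ diagonal and $U_{-1}=I$. Define $\tilde B_k$ by (25), with $V_k=U_{k-1}$ and with $U_k$ chosen as follows.

1. If $K_k=\sec^2(d_k,g_k)\le\Gamma(d(z_k))$, take $U_k$ from Lemma 4.
2. Otherwise, let $[z_k]_i$ and $[z_k]_j$, $i\ne j$, be a smallest and a largest entry of $z_k$. Let $U_k$ be a Householder matrix that maps $\sqrt{[z_k]_j}\,e_i+\sqrt{[z_k]_i}\,e_j$ to a multiple of $d_k$.

The matrix $U_{k-1}^TB_kU_{k-1}$ is diagonal plus a correction of rank at most two. So, apart from the line search, every step takes $O(n)$ operations and memory. The vector in item 2 gives equality in the Kantorovich inequality. Thus the algorithm satisfies

$$\tilde K_k\ge\min\{K_k,\Gamma(\tilde B_k)\}.\tag{26}$$

**Theorem 5.** *Let $\phi=0$ and let $f$ be uniformly convex. Every run satisfying (1a), (1b) and (26) for all $k$ converges R-linearly to $x_*$. In particular, this holds for Algorithm 6.1.*

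**Proof.** We count good steps, as in [1]. Inequality (17) uses only (1a) and (1b), and its terms are nonnegative. So there is a constant $C$ such that, for every $N$, at least $N/2$ indices $k<N$ satisfy
$$\tilde K_k\le C,\qquad1/C\le t_k\le C.$$

For such an index, (26) gives $K_k\le C$ or $\Gamma(\tilde B_k)\le C$. In the second case the condition number of $\tilde B_k$ is at most $4C$. As $t_k$ lies between the extreme eigenvalues of $\tilde B_k$, its spectrum is contained in $[1/(4C^2),4C^2]$. By (8), (9) and $X_k\ge m$, the trace of $B_{k+1}$ is then bounded above and its determinant is bounded away from zero. Lemma 1 now bounds $K_{k+1}$.

Hence there is a constant $C'$, independent of $N$, such that $K_i\le C'$ for at least $N/4$ indices $i\le N$. By (16),
$$\frac m2\|x_{N+1}-x_*\|^2\le f(x_{N+1})-f_*\le e^{-cN/(4C')}\big(f(x_0)-f_*\big).\qquad\square$$

## References

[1] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

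[2] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[3] S. Cipolla, C. Di Fiore, F. Tudisco, P. Zellini, Adaptive matrix algebras in unconstrained minimization, Linear Algebra Appl. 471 (2015) 544–568.

[4] S. Cipolla, C. Di Fiore, P. Zellini, Low complexity matrix projections preserving actions on vectors, Calcolo 56 (2019), doi:10.1007/s10092-019-0305-8.

[5] S. Cipolla, C. Di Fiore, P. Zellini, A variation of Broyden class methods using Householder adaptive transforms, Comput. Optim. Appl. 77 (2020) 433–463; arXiv:1906.00034.

[6] Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[7] C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini, Matrix algebras in quasi-Newton methods for unconstrained minimization, Numer. Math. 94 (2003) 479–500.

[8] L. Ding, Q. Jin, J. Yang, B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

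[9] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

[10] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, Amer. J. Math. 76 (1954) 620–630.

[11] D.V. Lindley, The theory of queues with a single server, Proc. Cambridge Philos. Soc. 48 (1952) 277–289.

[12] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[13] J. Nocedal, S.J. Wright, Numerical Optimization, Springer, New York, 1999.

[14] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: Nonlinear Programming, SIAM-AMS Proc., vol. 9, 1976, pp. 53–72.
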